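# Compact relaxations and an approximation scheme for nearly hv-convex (0, 1)-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a (0, 1)-matrix with prescribed positive row and column sums and as many neighboring ones as possible. Dahl and Flatberg proved that it is NP-hard and expressed a Lagrangian upper bound as a compact linear program. We show that their bound can exceed the optimum by a factor approaching 5/4, and we extend their program to a hierarchy. For every $\varepsilon>0$, one fixed level of the hierarchy, a linear program of polynomial size, has relative error at most $\varepsilon$ on all feasible instances. A matrix attaining this guarantee can be found in deterministic polynomial time, with an exponent independent of $\varepsilon$.

*Keywords:* Discrete tomography; Extended formulation; Approximation scheme

## 1. Introduction

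Let $R=(r_1,\dots,r_m)$ and $S=(s_1,\dots,s_n)$ be vectors of positive integers with the same total $\tau$. We write $\mathfrak A(R,S)$ for the class of (0, 1)-matrices with row sums $R$ and column sums $S$, and we assume that it is nonempty. Rows and columns are called *lines*. A matrix is identified with the set of cells in which it has a one.

The theorem of Gale [10] and Ryser [16] tells when the class is nonempty, and a member is easy to find. In discrete tomography one looks for a member with geometric structure. A standard requirement is *hv-convexity*: the ones in every line are consecutive. Connected hv-convex matrices can be reconstructed in polynomial time [2], but without connectivity the existence problem is NP-complete [20].

Dahl and Flatberg [5] introduced an optimization version. Call two cells with a common side a *domino*, and let $f(X)$ be the number of dominoes contained in $X$. The problem *MAX_NB* is

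$$v^*=\max\{f(X):X\in\mathfrak A(R,S)\}.$$

They showed that it is NP-hard [5, Theorem 2.1]. By splitting it into row and column problems they obtained a Lagrangian bound $v^{VSD}\ge v^*$. They then proved that $v^{VSD}$ is the value of a *compact* linear program, one of size polynomial in $m$ and $n$ [5, Theorem 4.1]. The quality of the bound was assessed by experiments.

Their method was extended to more directions in [6], and Kuske, Swoboda and Petra [15] use a decomposition into single lines for non-binary images. Other approaches use longest paths and flows [4] or simulated annealing [14]. For monotone line sums, van Dalen [7] constructs matrices with explicit bounds on the boundary length, which equals $4\tau-2f(X)$. We know of no earlier approximation scheme for *MAX_NB*, and of no earlier compact relaxations with arbitrarily small relative error.

This paper gives both. We define compact linear programs with values $v^{VSD}=v_1\ge v_2\ge\dots\ge v^*$. Our main result, Theorem 5.3, is that for every $\varepsilon\in(0,1)$ there is a level $K$, depending only on $\varepsilon$, such that one can always find $X\in\mathfrak A(R,S)$ with

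$$(1-\varepsilon)v_K\le f(X)\le v^*\le v_K .$$

The running time is $C(\varepsilon)(m+n)^d$ for an absolute constant $d$. Thus *MAX_NB* has an efficient polynomial-time approximation scheme (EPTAS).

Section 2 defines the hierarchy and shows that its first level is not enough. Section 3 develops a rounding lemma for strips of consecutive lines. Section 4 shows how to turn a nearly feasible set of dominoes into a matrix with the exact line sums. Section 5 combines these tools to prove the main result.

Constants in $O(\cdot)$ may depend on the level $k$, and on nothing else. A computation is *efficient* if it is deterministic and takes time at most a function of $k$ times a fixed polynomial in the input size.

## 2. Bounds

A line with $b\ge1$ ones contains at most $b-1$ dominoes. Hence $f(X)\le\hat v:=2\tau-m-n$, with equality exactly for hv-convex matrices [5].

Fix $k\ge1$. A *row window* is a set $A$ of at most $k$ consecutive rows. A *filling* of $A$ is a (0, 1)-matrix on these rows, with $n$ columns, that has the prescribed row sums. Column windows and their fillings are defined in the same way.

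A *$k$-system* assigns to every window a probability distribution on its fillings. For every row window $A$ and column window $B$, the two distributions induced on the submatrix $A\times B$ must agree. The *value* of the system is the expected number of dominoes in the filling of a single line, summed over all $m+n$ lines. Let $v_k$ be the largest value. Such consistency conditions are in the spirit of Sherali and Adams [19].

For $k=1$ we take convex combinations of fillings in each row and in each column, and require the same mean in every cell. This is the description of $v^{VSD}$ in [5, Eq. (10)]. Every member of $\mathfrak A(R,S)$ gives a $k$-system, so

$$\hat v\ge v^{VSD}=v_1\ge v_2\ge\dots\ge v^*.$$

If $k\ge\max\{m,n\}$, the whole matrix is both a row window and a column window. The system then comes from a distribution on $\mathfrak A(R,S)$, and $v_k=v^*$.

**Proposition 2.1.** *The number $v_k$ is the value of an explicit linear program with $O((m+n)^{k+2})$ variables and constraints.*

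**Proof.** As in [5], we represent fillings by paths. For a row window $A$, form an acyclic digraph with vertices $(j,\rho,Y)$, $0\le j\le n$. Here $\rho\in\{0,\dots,n\}^A$ records the row sums over the first $j$ columns, and $Y$ records the last $\min\{j,k\}$ of these columns. An arc appends one column.

Fillings correspond to paths from the empty state to the states with $j=n$ and the prescribed sums. Every distribution on fillings gives a unit flow, and every unit flow arises in this way. The probability of a given submatrix on $A\times B$ is linear in the flow, and so is the expected number of dominoes. Treat the column windows likewise and add the consistency equations. There are $O(m+n)$ digraphs, each of size $O((m+n)^{k+1})$, and $O(mn)$ consistency equations. □

The first level has a gap even on large instances.

**Proposition 2.2.** *For every integer $p\ge1$ there is an instance with $v^{VSD}\ge5p-2$ and $v^*\le4p+2$.*

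**Proof.** Let $m=2p+2$, $n=4p$, $R=(2p,1,\dots,1,2p)$ and $S=(1,2,\dots,1,2)$. A feasible matrix is obtained by filling the left half of row 1 and the right half of row $m$, and matching the other rows to the even columns.

In any feasible matrix, each domino meets exactly one even column. An even column meets at most two horizontal dominoes and one vertical domino. It can meet three only if its ones are in rows $\{1,2\}$ or $\{m-1,m\}$, which happens for at most two columns. So $v^*\le4p+2$.

Now define a 1-system.

- Rows 1 and $m$ each choose their left or right half with probability $1/2$.
- Every other row chooses an even column uniformly.
- An odd column chooses row 1 or row $m$ with probability $1/2$.
- An even column chooses $\{1,m\}$ with probability $1/2$, and each of $\{2,3\},\{4,5\},\dots,\{2p,2p+1\}$ with probability $1/(2p)$.

The means agree in every cell, and the value is $2(2p-1)+p$. □

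Our rounding errors will involve $\log(m+n)$. The next lemma lets us express them in terms of the optimum. It relies on the positivity of the line sums.

**Lemma 2.3.** *If $\min\{m,n\}\ge2\hat v^2+3\hat v$, an hv-convex member of $\mathfrak A(R,S)$ can be constructed in polynomial time. Otherwise $m+n\le C_0(v^*+1)^4$, where $C_0$ is an absolute constant.*

**Proof.** Call a line *short* if its sum is 1, and *long* otherwise. Since $\hat v=(\tau-m)+(\tau-n)$, there are at most $\hat v$ long rows, and their sums total at most $2\hat v$. The same holds for columns.

In the first case there are at least $2\hat v(\hat v+1)$ short columns, forming at most $\hat v+1$ intervals. So some $2\hat v$ consecutive columns are short. Place the ones of the long rows in disjoint intervals of these columns. Treat the long columns symmetrically. The unused short rows and short columns are equal in number, and any matching between them completes an hv-convex matrix.

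For the second case, note that $|m-n|\le\hat v$. It therefore suffices to prove

$$\hat v\le2z(z+1),\qquad\text{where } z=4v^*+1. \tag{1}$$

Let $X=[x_{ij}]$ be optimal and let $F$ be the union of its dominoes. Among the column pairs $\{1,2\},\{3,4\},\dots$, call those that do not meet $F$ *free*, and call their columns free as well. At most $z$ columns are not free.

Let $\{j,j'\}$ be a free pair and suppose $x_{ij}=x_{i'j'}=1$. Then $x_{ij'}=x_{i'j}=0$. We claim that rows $i$ and $i'$ agree in every free column $l$ outside the pair. If not, by symmetry we may assume $x_{il}=1$ and $x_{i'l}=0$. Replace the ones at $(i,l),(i',j')$ by ones at $(i,j'),(i',l)$. This preserves $F$ and the line sums and creates a new domino, a contradiction.

Suppose now that a row $i$ has ones in two free columns $j$ and $l$. They belong to different pairs $\{j,j'\}$ and $\{l,l'\}$. Since the column sums are positive, there are rows $i',i''$ with $x_{i'j'}=x_{i''l'}=1$. The claim for the first pair gives $x_{i'l}=1$. Two applications to the second pair then give $x_{ij}=x_{i''j}=x_{i'j}$. This is impossible, as $x_{ij}=1$ and $x_{i'j}=0$.

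Thus the free columns contain at most $m$ ones. By the transposed argument, every column has at most one of its ones in free rows, so every column sum is at most $z+1$. Hence $\tau\le m+z(z+1)$. Similarly $\tau\le n+z(z+1)$, and (1) follows. □

## 3. Variable splitting over strips

From now on $k\ge2$. For an *offset* $a\in\{0,\dots,k-1\}$, add $a$ zero rows at the top and $a$ zero columns on the left. Then add fewer than $k$ zero lines at each opposite side, so that both dimensions are multiples of $k$. This does not change the optimization problem. From here through Proposition 5.1 we work with the padded instance, allow zero line sums, and put $L=\log_2(m+n)$. The number $v_k$ always refers to the original instance.

Partition the rows into *strips* of $k$ consecutive rows, and the columns likewise. A row strip and a column strip meet in a *block*. A *pattern* is a $k\times k$ (0, 1)-matrix.

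Encode a filling of a strip $A$ by the (0, 1)-vector whose coordinate $(b,P)$ says whether block $b$ carries pattern $P$. Let $Q_A$ be the convex hull of these vectors. The *block relaxation* is

$$w_a=\max\Big\{\sum_{b,P}f(P)\,\mu_{b,P}\;:\;\mu|_A\in Q_A\text{ for every row or column strip }A\Big\}. \tag{2}$$

It ignores dominoes that cross block boundaries. The shifting argument of Baker [1] and Hochbaum and Maass [13] bounds the loss.

**Lemma 3.1.** $\max_a w_a\ge(1-1/k)v_k$.

**Proof.** For every offset, the block distributions of an optimal $k$-system are feasible in (2). A domino lies in both a row window and a column window, since $k\ge2$. By consistency, it has the same probability in every window containing it. Each domino lies inside a block for $k-1$ of the $k$ offsets. Averaging over the offsets gives the result. □

The Steinitz lemma, in the form of [11], states that vectors in $\mathbb R^k$ with sum zero and norm at most $M$ can be ordered so that all partial sums have norm at most $kM$. We apply it in the manner of Eisenbrand and Weismantel [8]. Put $c=(2k^2+1)^k$.

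**Lemma 3.2.** *Adjacent vertices of $Q_A$ differ in at most $c$ blocks. Linear optimization and separation over $Q_A$ can be done efficiently.*

**Proof.** Suppose that two fillings differ in more than $c$ blocks. For each such block, take the difference of its contributions to the $k$ line sums of the strip. These vectors lie in $\{-k,\dots,k\}^k$ and have sum zero. Order them so that all partial sums lie in $\{-k^2,\dots,k^2\}^k$. Two nonempty partial sums coincide, so a nonempty proper subset of the vectors has sum zero. Exchanging the corresponding blocks produces two other fillings with the same midpoint. Hence the given fillings are not adjacent.

It follows that a filling which is not optimal for a linear objective can be improved by changing at most $c$ blocks. Dynamic programming along the strip finds an improvement efficiently. Its state is the change in the partial line sums, restricted to $\{-ck,\dots,ck\}^k$, and the final state must be zero.

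For a (0, 1)-polytope with a known vertex, polynomially many calls to an improvement routine suffice for optimization [18]. Separation follows from the polynomial equivalence of optimization and separation [12, Chapter 6]. □

By the same equivalence, we can efficiently find an optimal vertex of any polytope given by conditions $\mu|_A\in Q_A$ and explicit rational linear constraints. In particular, (2) can be solved efficiently.

Now let $Q$ be a Cartesian product in which each factor is either a polytope $Q_A$ or the simplex of pattern distributions on one block. A *slot* is a factor together with one of its blocks. A point of $Q$ gives a distribution on patterns in each slot. The slot is *integral* if this distribution is concentrated on one pattern, and *fractional* otherwise. The next lemma adapts the rounding method of Beck and Fiala [3] to $Q$.

**Lemma 3.3.** *Let $\Phi$ be a family of linear functions with coefficients in $\{0,\dots,2k^2\}$. Suppose that each slot occurs in at most $\ell$ of them, where $\ell\ge1$. Given a rational $\mu\in Q$, one can efficiently find a vertex $\xi$ of $Q$ with*

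$$|\phi(\xi)-\phi(\mu)|\le2k^2c\,\ell\qquad(\phi\in\Phi).$$

**Proof.** An edge of $Q$ varies in only one factor, so it changes at most $c$ slots. The directions of an $e$-dimensional face are spanned by $e$ of its edges. Thus a point of such a face has at most $ce$ fractional slots.

Start with $\xi=\mu$. Suppose that $\xi$ has $u>0$ fractional slots. Call $\phi$ *active* if more than $c\ell$ of these slots occur in it. Fewer than $u/c$ functions are active. Let $Q'$ be the face of $Q$ obtained by fixing the integral slots of $\xi$, and replace $\xi$ by a vertex of

$$\{\xi'\in Q':\phi(\xi')=\phi(\mu)\text{ for all active }\phi\}.$$

This polytope contains the old point, because an active function was active at all earlier steps. The new point lies in a face of $Q$ whose dimension is at most the number of active functions. It therefore has fewer than $u$ fractional slots.

The process ends at a vertex of $Q$. When a function is first inactive, it still has its initial value. At most $c\ell$ of its slots change afterwards, and each changes its value by at most $2k^2$. The right-hand sides are always the numbers $\phi(\mu)$, so the encoding lengths do not grow from step to step. □

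## 4. Completing a partial matrix

For a set $I$ of rows and a set $J$ of columns, write $\bar I,\bar J$ for the complements and $r(I),s(J)$ for the totals of the prescribed sums. Put

$$t(I,J)=|I||J|+\tau-r(I)-s(J).$$

This is the set version of Ryser's structure matrix [17]. Any (0, 1)-matrix $Y$, with line sums $R',S'$ say, satisfies

$$|Y\cap(\bar I\times\bar J)|+|(I\times J)\setminus Y|=|I||J|+r'(\bar I)-s'(J). \tag{3}$$

For $Y\in\mathfrak A(R,S)$ the right side is $t(I,J)$. In particular, $t\ge0$.

Fix an ordering of the rows by nonincreasing sums, and one of the columns. We call these the *sorted orders*, and their initial segments *prefixes*. Adjacency and strips still refer to the original positions. The next lemma says that if $t(I,J)$ is small, then $I$ or $J$ is close to a prefix.

**Lemma 4.1.** *Let $I^*,J^*$ be the prefixes with $|I^*|=|I|$ and $|J^*|=|J|$. Then $|I\triangle I^*|\cdot|J\triangle J^*|\le4t(I,J)$.*

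**Proof.** Let $g=|I\setminus I^*|$ and $h=|J\setminus J^*|$. Direct expansion gives

$$t(I\cup I^*,J\cap J^*)+t(I\cap I^*,J\cup J^*)=t(I,J)+t(I^*,J^*)-2gh.$$

The left side is nonnegative, and $t(I^*,J^*)\le t(I,J)$. Hence $gh\le t(I,J)$. □

By (3), a subset $F$ of a feasible matrix has at most $t(I,J)$ cells in $\bar I\times\bar J$. We need an approximate converse for sets without isolated cells.

**Lemma 4.2.** *Let $F$ be a union of dominoes and let $\Delta\ge0$. Suppose that*

$$|F\cap(\bar I\times\bar J)|\le t(I,J)+\Delta\qquad\text{for all }I,J. \tag{4}$$

*Let $X\in\mathfrak A(R,S)$ maximize $|X\cap F|$. Then, for all $\theta>0$ and $0<\delta\le1$,*

$$|F\setminus X|\le\frac{|F|\Delta}{\theta}+2\delta f(X)+O\Big(\frac{L(\theta+\Delta)}{\delta}\Big).$$

**Proof.** Let $\chi$ be the indicator of $F$. The matrix $X$ solves a transportation problem with unit capacities and integer profits $\chi_{ij}$. By total unimodularity and complementary slackness, there are integers $\alpha_i,\beta_j$ such that

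$$\chi_{ij}+\alpha_i-\beta_j>0\ \Rightarrow\ x_{ij}=1,\qquad \chi_{ij}+\alpha_i-\beta_j<0\ \Rightarrow\ x_{ij}=0.$$

For an integer $l$, let

$$I_l=\{i:\alpha_i\ge l\},\qquad J_l=\{j:\beta_j<l\},\qquad U_l=\bar I_l\times\bar J_l,\qquad t_l=t(I_l,J_l).$$

We consider only the finitely many indices $l$ with $U_l\neq\emptyset$. As $l$ increases, $I_l$ shrinks and $J_l$ grows. The implications above have three consequences.

1. $I_l\times J_l\subseteq X$. Hence $t_l=|X\cap U_l|$ by (3).
2. A cell of $X\cap U_l$ has $\chi_{ij}=1$ and $\beta_j=\alpha_i+1=l$. Hence $\sum_l t_l\le|F|$, and $|(F\setminus X)\cap U_l|=|F\cap U_l|-t_l\le\Delta$.
3. A cell of $F\setminus X$ has $\alpha_i<\beta_j$, so it lies in some $U_l$.

Call $l$ *tight* if $t_l\le\theta$. At most $|F|/\theta$ indices are not tight, and their sets $U_l$ contain at most $|F|\Delta/\theta$ cells of $F\setminus X$ in total. Let $U$ be the union of the $U_l$ with $l$ tight. It remains to bound $|F\cap U|$.

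We first count the vertical dominoes of $F$ that meet $U$. Divide the tight indices into classes according to $\lfloor\log_{1+\delta}|J_l|\rfloor$, with a separate class for $J_l=\emptyset$. *Mark* the first and last index of each class. There are $O(L/\delta)$ marked indices, and each has $|F\cap U_l|\le\theta+\Delta$. So $O(L(\theta+\Delta)/\delta)$ vertical dominoes of $F$ meet a marked $U_l$.

To count the others, fix a pair $\pi$ of adjacent rows in which some vertical domino meets $U$. Let $l$ be the first tight index with $\pi\not\subseteq I_l$. Every domino $\pi\times\{j\}$ meeting $U$ has $j\notin J_l$, and so it meets $U_l$. If $l$ is marked, these dominoes have been counted.

Otherwise, let $l^-<l<l^+$ be the marked indices of the class of $l$. The dominoes with $j\notin J_{l^+}$ meet $U_{l^+}$ and have also been counted. The number that remain is at most

$$|J_{l^+}|-|J_l|\le\delta|J_{l^-}|.$$

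By the choice of $l$ we have $\pi\subseteq I_{l^-}$. By consequence 1, $X$ therefore has at least $|J_{l^-}|$ vertical dominoes in $\pi$. Summing over $\pi$, the number of remaining dominoes is at most $\delta$ times the number of vertical dominoes of $X$.

The same argument applies to horizontal dominoes, with rows and columns interchanged and the order of the indices reversed. Every cell of $F\cap U$ belongs to a domino of $F$ that meets $U$. Hence $|F\cap U|\le2\delta f(X)+O(L(\theta+\Delta)/\delta)$. □

## 5. Rounding the relaxation

We first round a solution of (2) to two matrices, one adapted to the rows and one to the columns. We then merge their dominoes into a set satisfying (4), and finish with one transportation problem.

**Proposition 5.1.** *Given a rational feasible solution $\mu$ of (2) with value $w\ge1$, one can efficiently find $X\in\mathfrak A(R,S)$ with*

$$f(X)\ge w-O\big(w^{1-1/(24k)}L^3\big).$$

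**Proof.** *Step 1: Groups and labels.* Call a pattern $P$ *useful* if $f(P)>0$. A block of a matrix is useful if its pattern is. The *load* of a strip is the sum of $\mu_{b,P}$ over its blocks $b$ and all useful $P$. The loads of the row strips total at most $w$, and so do those of the column strips.

A strip is *heavy* if its load exceeds $w^{1/4}$, and *light* otherwise. There are at most $w^{3/4}$ heavy strips in each direction. A line is light if its strip is light. A block is light if both its strips are light.

Put $\eta=w^{-1/(8k)}$, and note that $\eta w\ge w^{3/4}$. Give each light line a weight equal to the load of its strip. Scan the light rows in sorted order and divide them into *groups*, closing a group as soon as its weight reaches $\eta w$. Do the same with the light columns. This is a form of the linear grouping of [9]. It gives $O(1/\eta)$ groups, each of weight at most $2\eta w$. A prefix splits at most one group.

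The *type* of a light strip is the list of the groups of its $k$ lines, in their order within the strip. The *label* of a useful light block consists of its pattern and the types of its row strip and column strip. The number of possible labels is $O(\eta^{-2k})=O(w^{1/4})$.

*Step 2: Two integral matrices.* Let $Q$ be the product of the polytopes $Q_A$ over all light row and column strips, together with one simplex for each block whose strips are both heavy. A light block has two slots, one from its row strip and one from its column strip. Every other block has one slot. Copying coordinates makes $\mu$ a point of $Q$.

A vertex of $Q$ defines two matrices $X^h$ and $X^v$. On light blocks, $X^h$ uses the slot of the row strip and $X^v$ uses that of the column strip. On the other blocks both use the single slot. The light rows of $X^h$ and the light columns of $X^v$ have exactly the prescribed sums.

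Call a set of rows, or of columns, *dyadic* if it occupies positions $p2^e+1,\dots,(p+1)2^e$ of the sorted order, for some integers $p,e\ge0$. Single lines are dyadic. Each line lies in $O(L)$ dyadic sets, and each prefix is a disjoint union of $O(L)$ of them.

Consider the following quantities for each of $X^h$ and $X^v$:

- (a) the number of ones in each dyadic set of lines;
- (b) the number of useful blocks in each light strip, and the number of useful blocks meeting each group;
- (c) the number of useful light blocks with each label;
- (d) the number of dominoes lying inside blocks.

Each is a sum over blocks of a function of the pattern. So each is a linear function on $Q$, with coefficients in $\{0,\dots,2k^2\}$, and each slot occurs in $O(L)$ of these functions.

At $\mu$, the functions in (a) equal the prescribed totals. Those in (b) are at most $w^{1/4}$ and $2\eta w$, respectively. Those in (c) have the same values for $X^h$ as for $X^v$. Those in (d) equal $w$.

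By Lemma 3.3 we obtain $X^h$ and $X^v$ for which all these quantities are within $O(L)$ of their values at $\mu$. In particular, in either matrix, every light strip contains at most $D$ useful blocks, where $D=O(w^{1/4}L)$.

*Step 3: Merging.* Write $P^\circ$ for the union of the dominoes of a pattern $P$. We construct a set $F$. On a block that is not light, let $F$ equal $P^\circ$, where $P$ is the common pattern of $X^h$ and $X^v$. On light blocks, start with $F$ empty and repeat the following operation as long as possible.

> Choose an unused useful light block $A\times B$ of $X^h$ and an unused useful light block $A'\times B'$ of $X^v$ that have the same label, and such that $F$ is empty on $A\times B'$. Put $P^\circ$ on $A\times B'$, where $P$ is their common pattern. Declare each chosen block used in its own matrix.

Each operation uses a block of $X^h$ in the strip $A$ and a block of $X^v$ in the strip $B'$. So the operations place at most $D$ patterns in any strip.

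When the process stops, consider a label for which some block $A\times B$ of $X^h$ is unused. Every unused block of $X^v$ with this label lies in a light column strip $B'$ for which $A\times B'$ is occupied. There are at most $D$ such strips, and hence at most $D^2$ such blocks. By (c), at most $D^2+O(L)$ blocks of $X^h$ with this label are unused. Summing over the $O(w^{1/4})$ labels and using (d), we get

$$f(F)\ge w-O(w^{3/4}L^2). \tag{5}$$

The set $F$ is a union of dominoes. Since $|P^\circ|\le 2f(P)$, (d) also gives $|F|\le2w+O(L)=O(wL)$.

*Step 4: The set $F$ satisfies (4) with $\Delta=O(\eta wL^2)$.* Fix $I$ and $J$. We may assume $t(I,J)<|F|$. By Lemma 4.1, one of $I,J$ differs from the corresponding prefix in $O(\sqrt{wL})$ elements. Suppose first that $|J\triangle J^*|=O(\sqrt{wL})$.

Apply (a) to a dyadic decomposition of $J^*$ and to the single columns of $J\triangle J^*$. The number of ones of $X^h$ in the columns $J$ then differs from $s(J)$ by $O(L^2+L\sqrt{wL})$. The light rows of $X^h$ have the right sums, and each of the $O(w^{3/4})$ other rows has error $O(L)$. So (3) gives

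$$|X^h\cap(\bar I\times\bar J)|\le t(I,J)+O(w^{3/4}L^2). \tag{6}$$

Define a map $F\to X^h$ as follows. It fixes the cells outside light blocks. It sends a cell placed on $A\times B'$ to the corresponding cell of the block $A\times B$ used in that operation. The map is injective, because no block is used twice. It preserves rows. On light blocks it also preserves the group of the column, because $B$ and $B'$ have the same type.

Suppose that $(i,j')\in F\cap(\bar I\times\bar J)$ has an image $(i,j)$ outside $\bar I\times\bar J$. Then both cells lie in light blocks, $j\in J$ and $j'\notin J$. There are two possibilities.

- One of $j,j'$ belongs to $J\triangle J^*$. Within light blocks, a column contains at most $kD$ cells of $F$ and at most $kD$ images. This accounts for $O(D\sqrt{wL})=O(w^{3/4}L^2)$ cells.
- We have $j\in J^*$ and $j'\notin J^*$. The image then lies in a useful block of $X^h$ meeting the one group that $J^*$ splits. By (b), this accounts for $O(\eta w+L)$ cells.

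Together with (6), this proves the required inequality. If instead $I$ is close to a prefix, interchange rows and columns and use $X^v$. In that case, send a pattern placed on $A\times B'$ to the block $A'\times B'$ used in the same operation.

*Step 5: Completion.* Find $X\in\mathfrak A(R,S)$ maximizing $|X\cap F|$ by solving a transportation problem. If $f(X)\ge w$, we are done. Otherwise apply Lemma 4.2 with

$$\delta=\eta^{1/3}=w^{-1/(24k)},\qquad\theta=\delta^2w,\qquad\Delta=O(\delta^3wL^2).$$

Each of its three terms is $O(\delta wL^3)$. A cell lies in at most four dominoes, so $f(X)\ge f(F)-4|F\setminus X|$. The stated bound now follows from (5). Step 2 is efficient by Lemma 3.3, and the other constructions are clearly efficient. □

We now return to the original instance and remove the dependence of the error on its dimensions.

**Theorem 5.2.** *For every $k\ge2$ there is a constant $C_k$ with the following property. Given positive $R,S$ with $\mathfrak A(R,S)\neq\emptyset$, one can efficiently find $X\in\mathfrak A(R,S)$ with*

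$$f(X)\ge\Big(1-\frac1k\Big)v_k-C_k\,v_k^{\,1-1/(25k)}.$$

**Proof.** In the first case of Lemma 2.3 we construct a matrix with $f(X)=\hat v\ge v_k$. In the second case, solve (2) for all offsets and let $w$ be the largest value. By Lemma 3.1, $w\ge(1-1/k)v_k$. Return the matrix of Proposition 5.1 if $w\ge1$, and any feasible matrix otherwise.

If $v_k<2$, the claim is trivial for $C_k\ge2$. So assume $v_k\ge2$, which gives $w\ge1$. By Lemma 2.3 and $v^*\le v_k$, we have $L=O(\log v_k)$. Since $w\ge v_k/2$,

$$w^{-1/(24k)}L^3=O\big(v_k^{-1/(25k)}\big).$$

Thus $f(X)\ge w\cdot\max\{0,\,1-C_kv_k^{-1/(25k)}\}$ for a suitable $C_k$. Substituting the lower bound on $w$ proves the claim. □

Instances with a small optimum can be solved exactly, and this yields the main result.

**Theorem 5.3.** *There is an absolute constant $d$ such that, for every $\varepsilon\in(0,1)$, there are constants $K=K(\varepsilon)$ and $C=C(\varepsilon)$ with the following properties. Let $R,S$ be positive integer vectors with $\mathfrak A(R,S)\ne\emptyset$.*

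1. *The compact linear program of level $K$ satisfies $(1-\varepsilon)v_K\le v^*\le v_K\le v^{VSD}$.*
2. *A deterministic algorithm finds, in time $C(m+n)^d$, a matrix $X\in\mathfrak A(R,S)$ with $f(X)\ge(1-\varepsilon)v_K\ge(1-\varepsilon)v^*$.*

**Proof.** It suffices to prove the second statement. Let $k=\lceil2/\varepsilon\rceil$. Choose $V\ge1$ with $C_kV^{-1/(25k)}\le\varepsilon/2$, and then an integer $K\ge\max\{k,C_0(V+1)^4\}$.

If $m+n\le K$, find an optimal matrix by enumeration. Here $v_K=v^*$. If the first case of Lemma 2.3 applies, construct a matrix with $f(X)=\hat v\ge v_K$.

In the remaining case, Lemma 2.3 gives $v_k\ge v^*>V$. Theorem 5.2 then yields a matrix with $f(X)\ge(1-\varepsilon)v_k\ge(1-\varepsilon)v_K$. □

**Remark.** The running time cannot also be polynomial in $1/\varepsilon$ unless P = NP. Indeed, $v^*$ is an integer smaller than $2mn$. Taking $\varepsilon=1/(2mn)$ would solve *MAX_NB* exactly, and that problem is NP-hard [5, Theorem 2.1].

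## 6. Conclusions

Splitting *MAX_NB* into single lines can overestimate the optimum by a factor approaching 5/4. Splitting it into windows of bounded width makes the relative error as small as desired on all instances with positive line sums, while the linear program remains compact. The accompanying algorithm meets every line sum exactly. So the problem has an EPTAS, and it has no fully polynomial scheme unless P = NP.

The constants in the proof are very large, and we make no claim of practical efficiency. The guarantee concerns the number of neighboring ones; it does not give a relative approximation of the boundary length. It would be interesting to determine how small $K(\varepsilon)$ can be, and whether Theorem 5.3 extends to instances with zero line sums.
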